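# The Price of the Score Function in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein-based pessimism for offline reinforcement learning (RL) needs the score of the transition law at each logged transition, and uses an estimate when the score is missing. We determine what the score is worth when the state space is too large to estimate it. The next state has $d$ factors, produced by an arbitrary unknown map followed by known independent noise. The value class is only realizable, and the data need cover only one policy. With scores, the cost of learning is polynomial and independent of $d$. Without them, we give a pessimistic algorithm of cost $\exp(O(d^{1/3}L^{2/3}+L))$, where $L$ is logarithmic in horizon, coverage and accuracy. It handles bit flips, Gaussian noise and dropout, and needs no Bellman completeness. Counting transitions and value-function evaluations, we prove that this exponent is optimal up to a constant for dropout over large alphabets. Every noise law with two distinct overlapping outputs forces cost $\exp(\Omega(d^{1/7}))$. For dropout, stretched-exponentially many transitions are necessary even with unlimited computation.

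## 1. Introduction

Offline RL chooses a policy from logged transitions. Value estimates are unreliable where the log is thin, and pessimism compensates by acting on lower estimates. Koppel et al. (2024) build such estimates from the discrete Stein discrepancy of Yang et al. (2018). Their idea is that the score of the transition law turns a two-sample comparison into a one-sample computation. They seek a measure of the information in a batch that is both justified and computable. When the true score is unavailable, they use the score of a model fitted to the data. Their guarantees are tabular and grow with the number of states.

For a state with $d$ factors, such as $d$ asset prices, that number is exponential. A state-action pair is rarely seen twice, so no model can be fitted pair by pair. One works instead with candidate value functions and measures their mismatch by the mean squared Bellman error. This quantity also calls for two independent next states (Baird, 1995). The obstruction is fundamental: realizability and coverage alone can require $\Omega(|\mathcal S|^{1/3})$ samples (Foster et al., 2022). The usual remedies assume Bellman completeness, stronger coverage, or a model of density ratios.

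If the factors move independently, the score at one observed next state discloses the whole transition law. It therefore supplies the missing second sample. This raises our question:

*What does it cost to do without the score? Can one transition do the work of two?*

We study a setting favorable to the learner, in which the noise is known and the map it perturbs is arbitrary and unknown. The answer lies strictly between polynomial and exponential. Our **contributions** are to:

- construct a one-sample estimator of the squared Bellman error whose cost is subexponential in $d$ (Proposition 3.1);
- obtain from it a pessimistic algorithm under realizability and single-policy concentrability (Theorem 4.3);
- show that the optimal cost under dropout is $\exp(\Theta(d^{1/3}\log^{2/3}H))$ at horizon $H$, and that no nontrivial independent noise admits polynomial cost (Theorem 4.4);
- prove a stretched-exponential lower bound on the number of transitions alone (Theorem 4.5).

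Appendix A compares these results with earlier work and credits the tools we borrow.

## 2. Problem Formulation

Consider a Markov decision process with discount $\gamma$, horizon $H=1/(1-\gamma)$, random rewards in $[0,1]$, and known initial distribution $\rho$. A policy $\pi$ has action-value function $Q_\pi$, return $J(\pi)$, and normalized discounted state-action occupancy $\mu_\pi$. All spaces are standard Borel and all maps are measurable.

A state is $s=(z,x)\in\mathcal Z\times\mathcal X^d$. The part $z$ evolves without noise, like a clock or an inventory, and $x$ lists the noisy factors. The noise is a known channel $W$ from a set $\Theta$ to $\mathcal X$, whose *rows* are the laws $W(\cdot\mid\vartheta)$. An **arbitrary unknown** map $F$ determines the transitions:

$$F(s,a)=(z',\theta)\in\mathcal Z\times\Theta^d,\qquad x'\sim W_\theta:=\bigotimes_{i=1}^d W(\cdot\mid\theta_i). \tag{2.1}$$

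Given $(s,a)$, the reward is independent of $x'$. We write $W_\theta g$ for the mean of $g$ under $W_\theta$. Our main examples are:

- *Invertible finite noise:* a finite matrix with positive entries and linearly independent rows, such as bit flips with probability in $(0,1/2)$.
- *Dropout:* a symbol from any alphabet is replaced by a null symbol $*$ with probability $p\in(0,1)$.
- *Gaussian noise:* $W(\cdot\mid\vartheta)=\mathcal N(\vartheta,1)$ with $\Theta=\mathbb R$.

### 2.1. Offline Reinforcement Learning

The data are $T$ independent tuples $(s_u,a_u,r_u,s'_u)$, with $(s_u,a_u)$ drawn from an unknown law $\mu_b$. The learner has a finite class $\Pi$ of deterministic policies and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$. It may evaluate members of $\mathcal F$ at any adaptively chosen points. If it makes at most $N$ evaluations, its *cost* is $T+N$. All other computation is free.

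### 2.2. Pessimism and the Second Sample

Write $f(s,\pi)=f(s,\pi(s))$ and define the Bellman error

$$\mathcal E_{f,\pi}(s,a)=f(s,a)-\mathbb E[r+\gamma f(s',\pi)\mid s,a].$$

Pessimism rates $\pi$ by the smallest initial value among functions with small $\mathbb E_{\mu_b}\mathcal E_{f,\pi}^2$ (Xie et al., 2021). Squaring the observed temporal difference adds the conditional variance of $\gamma f(s',\pi)$, which depends on $f$. The task is thus to estimate $(W_\theta g)^2$ from one draw of $W_\theta$, for an arbitrary bounded $g$ and an unknown $\theta$.

## 3. Pessimism from a Single Transition

### 3.1. The Twin Discrepancy

A **$(\beta,\Lambda)$ twin rule**, with $\Lambda\ge1$, is a randomized map from an observation $x'\sim W_\theta$ to a weight $\omega\in[-\Lambda,\Lambda]$ and two points $Y,Y'\in\mathcal X^d$ such that

$$\big|\mathbb E[\omega\, g(Y)g(Y')]-(W_\theta g)^2\big|\le\beta\qquad\text{for all }\theta\text{ and all }|g|\le1. \tag{3.1}$$

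**With the score.** For discrete rows, the score at $x'$ is the array $1-W_\theta(x'^{\,i\to y})/W_\theta(x')$, where $x'^{\,i\to y}$ has factor $i$ changed to $y$. For binary factors this is the score of Yang et al. (2018). Normalizing the ratios over $y$ recovers the law of each factor, even if that law is multimodal and $W$ is unknown. For Gaussian noise the score is $\theta-x'$, which reveals $\theta$. In both cases we can draw $Y,Y'$ independently from $W_\theta$. This is a $(0,1)$ twin rule.

**Without the score.** Call $W$ *regular* if there are a constant $R\ge1$, a Markov kernel $\nu$ from $\mathcal X$ to symmetric laws on $\mathcal X^2$, and a function $\chi$ with $|\chi|\le R$ and $\int\chi(x,\cdot)\,d\nu(x,\cdot)=1$, such that every row $P$ satisfies

$$\int P(dx)\,\chi(x,\cdot)\,\nu(x,\cdot)=P\otimes P,\qquad \text{each marginal of }\int P(dx)\,\nu(x,\cdot)\text{ is at most }RP. \tag{3.2}$$

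Invertible finite noise and dropout are regular (Appendix C). Applying (3.2) to every factor gives a twin rule with $\Lambda=R^d$. A much smaller weight suffices.

**Proposition 3.1.** *Let $W$ be regular or Gaussian. For $0<\beta\le1/3$ and $L=\log(1/\beta)$, there is a $(\beta,\Lambda)$ twin rule with*

$$\log\Lambda\le C\,(d^{1/3}L^{2/3}+L).$$

*The constant $C$ depends only on $R$, and is absolute for Gaussian noise.*

The proof is in Appendix D.1. Resampling only an $\eta$ fraction of the factors can be simulated at a log-cost of order $d\eta^2$, plus a precision term. Extrapolating from this partial resampling to a full one has log-cost of order $L/\eta$. Balancing the two gives the cube root.

### 3.2. The Pessimistic Algorithm

Apply a twin rule independently to each transition, and set

$$\widehat{\mathcal L}(f,\pi)=\frac1T\sum_{u=1}^T\omega_u\,g_u(Y_u)\,g_u(Y'_u),\qquad g_u(y)=\frac{f(s_u,a_u)-r_u-\gamma f((z'_u,y),\pi)}{H}. \tag{3.3}$$

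Let $\widehat J(f,\pi)$ be the average of $f(s,\pi)$ over $T$ draws from $\rho$. The algorithm returns

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\mathcal F_\pi}\widehat J(f,\pi),\qquad \mathcal F_\pi=\Big\{f:\widehat{\mathcal L}(f,\pi)\le\min_{f'\in\mathcal F}\widehat{\mathcal L}(f',\pi)+4\beta\Big\}. \tag{3.4}$$

**Computational Effort.** Each transition is perturbed once, factor by factor, without reference to $\mathcal F$. The algorithm makes at most $4T|\mathcal F||\Pi|$ evaluations. It never estimates $F$.

## 4. Convergence

**Assumption 4.1.** *(Single-Policy Concentrability) A comparator $\pi^\star\in\Pi$ satisfies $\mu_{\pi^\star}\le C^\star\mu_b$.*

**Assumption 4.2.** *(Realizability) $Q_\pi\in\mathcal F$ for every $\pi\in\Pi$.*

**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1)$, $\beta=\epsilon^2/(32C^\star H^4)$ and $\iota=\log(4|\mathcal F||\Pi|/\delta)$. Under Assumptions 4.1–4.2, run (3.4) with a $(\beta,\Lambda)$ twin rule and $T\ge2\iota\Lambda^2/\beta^2$. Then $J(\pi^\star)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. In particular, the following sample sizes suffice.*

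*(i) With scores, $T=O(\iota\,(C^\star)^2H^8/\epsilon^4)$.*

*(ii) Without scores, for regular or Gaussian $W$,*

$$T=\iota\cdot\exp\big(O(d^{1/3}L^{2/3}+L)\big),\qquad L=\log(2C^\star H/\epsilon).$$

See Appendix E for the proof. Neither bound involves $\mathcal Z$ or any smoothness of $F$ or $\mathcal F$. For dropout, neither involves the alphabet.

Our lower bounds concern the simplest task, choosing between two candidates. A *basic instance* has two actions and $|\mathcal F|=2$, and $\Pi$ consists of the two constant policies, one of which is optimal. In addition, *every* policy satisfies $Q_\pi\in\mathcal F$ and $\mu_\pi\le16\mu_b$.

A learner *succeeds* if, on each basic instance, it returns a $1/25$-optimal policy with probability at least $3/4$. Let $\mathrm{Cost}_W(d,H)$ be the least cost of a successful learner without scores. With scores, Theorem 4.3 gives cost $O(H^8)$.

**Theorem 4.4.** *The following hold for all sufficiently large $d$.*

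*(i) For dropout with $|\Theta|\ge2^d$ and $d^{10}\le H\le e^d$,*

$$\log\mathrm{Cost}_W(d,H)=\Theta\big(d^{1/3}\log^{2/3}H\big),$$

*with constants depending only on $p$.*

*(ii) Let $W$ be any channel with two rows that are neither equal nor mutually singular. For $H\ge d^2$,*

$$\log\mathrm{Cost}_W(d,H)\ge c_W\,d^{1/7}.$$

See Appendix F for the proof. Part (ii) covers bit flips and Gaussian noise. Hence no score estimate or penalty computed at polynomial cost can replace the true score in this model.

For dropout, a barrier remains when evaluations are free.

**Theorem 4.5.** *Consider dropout with $p=1/2$ and $\Theta=\mathbb R$. For large $d$ and $H\ge d^3$, every successful learner without scores needs*

$$T\ge\exp\big(c\,(d/\log^2d)^{1/5}\big),$$

*even if it knows both candidate functions completely.*

See Appendix G for the proof. Finally, invertibility cannot be dropped from Theorem 4.3(ii). A finite channel with distinct but linearly dependent rows forces $T\ge e^{\Omega(H)}$ already for $d=1$ (Remark D.2).

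## 5. Conclusions

Under regular or Gaussian independent noise, one transition can replace two, and Bellman completeness is unnecessary. The replacement has a stretched-exponential price, which one score per transition removes.

The exponent $1/3$ is proved optimal for dropout over large alphabets when evaluations are counted. For bit flips and Gaussian noise we locate it only between $1/7$ and $1/3$. For dropout with free evaluations we locate it between $1/5$ and $1/3$. Our hard instances use an unknown data distribution that includes unreachable states, so they do not address data made of whole trajectories.

## A. Expanded Literature Review

| Work | Main additional structure | Guarantee |
|---|---|---|
| Koppel et al. (2024) | Tabular model | Polynomial in the number of states |
| Chen & Jiang (2019); Xie et al. (2021) | Bellman completeness | Polynomial |
| Xie & Jiang (2021) | Data dominate every transition law | Polynomial |
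| Zhan et al. (2022) | Realizable density ratio | Polynomial |
| Foster et al. (2022) | None | $\Omega(\lvert\mathcal S\rvert^{1/3})$ samples |
| This work | Model (2.1), no scores | $\exp(\tilde O(d^{1/3}))$, tight for dropout |

Jiang and Xie (2025) survey the double-sampling problem. Zhu and Ying (2019) approximate a second sample when the dynamics vary slowly, and Zhu and Yu (2026) work with residuals of an additive-noise model. Van der Laan and Kallus (2026) avoid completeness in evaluation by fitting occupancy ratios. Here $F$ is unrestricted, and neither a model nor a ratio is fitted.

We borrow several ideas.

- Rule (3.4) is the pessimism of Xie et al. (2021) with a new loss.
- Adding noise and then extrapolating goes back to Cook and Stefanski (1994).
- Extrapolation from a short interval at the edge of the disk is classical (Borwein et al., 1999). Related arguments give the exponent $d^{1/3}L^{2/3}$ for population recovery under bit flips (Polyanskiy et al., 2017; De et al., 2020). That problem is polynomial under erasures, whereas erasures are our tight case.
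- Mixing unreachable states into the data follows Foster et al. (2022).
- An oracle that answers only when enough of a noisy secret is presented is inspired by Agrawal et al. (2021).
- Moment matching on the squares, used in Appendix G, follows Špalek (2008).

The new ingredients are the bound (D.1), the betting construction of Lemma D.1, and the two constructions that conceal a drift.

## B. Technical Preliminaries

The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses.

**Lemma B.1.** *For $0<x<y<1$ and $n\ge1$, there are nodes $x_j\in[x,y]$ and real weights $\lambda_j$, $1\le j\le n$, such that*

$$\sum_j|\lambda_j|\le\Big(\frac{4e(1-x)}{y-x}\Big)^n,\qquad \Big|h(0)-\sum_j\lambda_jh(x_j)\Big|\le y^n\sup|h|$$

*for every $h$ continuous on the closed unit disk and holomorphic inside.*

*Proof.* Take $x_j=x+j(y-x)/n$ and $B(\xi)=\prod_j(\xi-x_j)/(1-x_j\xi)$. By residues,

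$$\frac1{2\pi i}\oint_{|\xi|=1}\frac{B(0)h(\xi)}{\xi B(\xi)}\,d\xi=h(0)-\sum_j\lambda_jh(x_j),\qquad\lambda_j=-\frac{B(0)}{x_jB'(x_j)}.$$

The error bound follows because $|B|=1$ on the circle and $|B(0)|\le y^n$. Moreover,

$$|\lambda_j|\le\prod_{i\ne j}\frac{1-x_ix_j}{|x_i-x_j|}\le\Big(\frac{2n(1-x)}{y-x}\Big)^{n-1}\frac1{(j-1)!\,(n-j)!}.$$

Sum over $j$ and use $n^{n-1}/(n-1)!\le e^n$. □

**Lemma B.2.** *Let $K_0,K_1$ be covariance matrices whose entries differ by at most $\zeta$. Suppose every principal submatrix of $K_0$ of order at most $N$ dominates $I/2$. A test that adaptively reads at most $N$ coordinates distinguishes $\mathcal N(0,K_0)$ from $\mathcal N(0,K_1)$ with advantage at most $2N^2\zeta$.*

*Proof.* Put $\delta=2N\zeta$. We may assume $\delta<1$ and fix the test's randomness. The density of a transcript is the Gaussian density on the distinct coordinates read. On those coordinates, $(1-\delta)K_0\preceq K_j\preceq(1+\delta)K_0$ for $j=0,1$.

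Compare determinants and exponents. Both transcript densities are at least $((1-\delta)/(1+\delta))^{N/2}\ge1-N\delta$ times the transcript density under covariance $(1-\delta)K_0$. Their total variation distance is therefore at most $N\delta$. □

**Lemma B.3.** *The Taylor coefficients of $\psi(\xi)=\frac19(1-\xi)^2\exp(-\frac{1+\xi}{1-\xi})$ have absolute sum at most $1$. On $[0,1)$, the function is positive, decreasing, and at most $e^{-1/(1-\xi)}$. Its series vanishes at $1$.*

*Proof.* On the unit disk, $|9\psi'(\xi)|\le|2(1-\xi)+2|\le6$. By Parseval and Cauchy–Schwarz, the coefficients of $9\psi$ have absolute sum at most $e^{-1}+6\pi/\sqrt6<9$. The other claims follow from the formula. □

## C. Details of Algorithm Execution

**Invertible finite noise is regular.** Choose functions $l_\vartheta$ with $\sum_xW(x\mid\vartheta')\,l_\vartheta(x)=\mathbb 1\{\vartheta=\vartheta'\}$. Replacing one of them by $1$ minus the sum of the others ensures $\sum_\vartheta l_\vartheta\equiv1$. Take $\nu$ uniform on $\mathcal X^2$ and $\chi\nu=\sum_\vartheta l_\vartheta(x)\,W(\cdot\mid\vartheta)^{\otimes2}$. Positivity of $W$ gives the marginal bound.

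**Dropout is regular.** For $x=*$, output $(*,*)$ with weight $1$. Otherwise take $\nu$ uniform on $\{x,*\}^2$, and let $\chi\nu$ give masses $1-p,\ p,\ p,\ -p$ to $(x,x),(x,*),(*,x),(*,*)$. Then (3.2) holds with $R=\max\{4,1/p,1/(1-p)\}$.

**The perturbation.** Put $R=1$ for Gaussian noise. For $0<\eta\le1/(6R^2)$ and $t\in[R\eta,2R\eta]$, define a Markov kernel $M_{\eta,t}$ from one factor to a pair. For regular noise, set

$$M_{\eta,t}(x,\cdot)=(1-\eta-t)\,\delta_{(x,x)}+\big(\eta\chi(x,\cdot)+t\big)\,\nu(x,\cdot).$$

For Gaussian noise, output $x+\sqrt{t-\eta}\,Z_0+\sqrt\eta\,Z_j$ for $j=1,2$, with independent standard normals $Z_0,Z_1,Z_2$.

**The twin rule.** Appendix D.1 supplies a finite list $(\lambda_j,\eta_j,t_j)$. Given $x'$:

1. Draw $j$ with probability proportional to $|\lambda_j|$.
2. Apply $M_{\eta_j,t_j}$ independently to each factor to obtain $(Y,Y')$.
3. Return this pair with weight $\omega=\operatorname{sign}(\lambda_j)\sum_i|\lambda_i|$.

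## D. Technical Lemmas, Propositions, and Their Proofs

### D.1. Proof of Proposition 3.1

Fix $\theta$ and $|g|\le1$. Let $\Phi(\eta,t)=\mathbb E\,g(Y)g(Y')$, where $M_{\eta,t}$ is applied to each factor of $x'\sim W_\theta$.

Let $g=\sum_kg_k$ be the Efron–Stein decomposition by degree in $L^2(W_\theta)$, or the Hermite decomposition in the Gaussian case. Put $h(\xi)=\sum_k\xi^k\|g_k\|^2$. Then $|h|\le1$ on the closed unit disk and $h(0)=(W_\theta g)^2$.

Let $\mathbb D_\eta$ be the closed disk with diameter $[-\eta/(2R),\,3R\eta]$. We claim that $\Phi(\eta,\cdot)$ extends holomorphically to a neighborhood of $\mathbb D_\eta$, with

$$\Phi(\eta,0)=h(1-\eta),\qquad\sup_{t\in\mathbb D_\eta}|\Phi(\eta,t)|\le e^{Cd\eta^2}. \tag{D.1}$$

*Regular noise.* Consider one factor, with row $P$. Put $\Gamma=\int P(dx)\,\nu(x,\cdot)$ and write its marginal as $qP$, where $0\le q\le R$. The pair has law

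$$\mathsf J_t=(1-\eta-t)\,P^{\rm diag}+\eta\,P\otimes P+t\,\Gamma,$$

where $P^{\rm diag}$ is the law of $(x,x)$ for $x\sim P$. Thus $\Phi$ is a polynomial in $t$. At $t=0$, each factor is resampled independently with probability $\eta$, which gives the identity in (D.1).

For complex functions $v,v'$, define

$$\mathcal D(v,v')=\tfrac12\int\big(v(y)-v(y')\big)\overline{\big(v'(y)-v'(y')\big)}\,d\Gamma.$$

The marginal bound gives $0\le\mathcal D(v,v)\le2R\operatorname{Var}_P(v)$. By symmetry of $\Gamma$,

$$\int v(y)\overline{v'(y')}\,d\mathsf J_t=\int v\overline{v'}\,\big(1+t(q-1)\big)\,dP-\eta\operatorname{Cov}_P(v,v')-t\,\mathcal D(v,v').$$

Write $t=t_1+it_2\in\mathbb D_\eta$. The measure $\tilde P=(1+t_1(q-1))P$ is a probability law whose density with respect to $P$ lies in $[1/2,3/2]$. On $L^2(\tilde P)$, the last display is the form of an operator $I-A+iB$. Here $A$ and $B$ are self-adjoint, with forms

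$$\eta\operatorname{Cov}_P+t_1\mathcal D\qquad\text{and}\qquad t_2\Big(\int v\overline{v'}(q-1)\,dP-\mathcal D(v,v')\Big).$$

Both have norm $O_R(\eta)$. Also $A\succeq0$, because $t_1\ge-\eta/(2R)$. Hence

$$\|(I-A+iB)v\|^2=\|v\|^2-2\langle Av,v\rangle+\|(A-iB)v\|^2\le(1+C\eta^2)\|v\|^2.$$

Operator norms multiply over the $d$ factors, and $g$ has $L^2$ norm at most $1$ under any probability law. This proves (D.1).

*Gaussian noise.* Let $\mathsf P_v$ be convolution with $\mathcal N(0,vI)$. Then $\Phi(\eta,t)=\mathsf P_{1-\eta+t}[(\mathsf P_\eta g)^2](\theta)$. At $t=0$ this equals $h(1-\eta)$ by Mehler's formula. For $\operatorname{Re}v>0$, the heat kernel is holomorphic in $v$ and has $L^1$ norm $(|v|/\operatorname{Re}v)^{d/2}$. Here $\operatorname{Re}v\ge3/4$ and $|\operatorname{Im}v|\le2\eta$, so this norm is at most $e^{2d\eta^2}$.

*Two extrapolations.* Put $\eta_0=\min\{1/(12R^2),(L/d)^{1/3}\}$. Apply Lemma B.1 to $h$ on $[1-2\eta_0,1-\eta_0]$ with $n_1=\lceil\eta_0^{-1}\log(2/\beta)\rceil$ nodes. This expresses $h(0)$, within $\beta/2$, through values $\Phi(\eta,0)$ with $\eta\in[\eta_0,2\eta_0]$. The total absolute weight is at most $\Lambda_1=(8e)^{n_1}$.

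For each such $\eta$, take the real increasing Möbius map of the unit disk onto $\mathbb D_\eta$ that fixes $0$. The preimage of $[R\eta,2R\eta]$ is an interval in $(0,1)$ depending only on $R$. By (D.1) and Lemma B.1, we can express $\Phi(\eta,0)$, within $\beta/(2\Lambda_1)$, through $n_2=O(d\eta_0^2+n_1+L)$ values with $t\in[R\eta,2R\eta]$. The total absolute weight is $e^{O(n_2)}$.

Composing the two formulas gives a list $(\lambda_j,\eta_j,t_j)$ that depends on neither $g$ nor $\theta$. Its error is at most $\beta$, and

$$\log\sum_j|\lambda_j|\le C(d\eta_0^2+L/\eta_0)\le C'(d^{1/3}L^{2/3}+L).\qquad\square$$

### D.2. From a Concealed Drift to a Hard Instance

A *gadget* is a pair $(\theta,\phi)$ with $\theta\in\Theta^d$ and $\phi:\mathcal X^d\to[-1,1]$. Its *drift* is $W_\theta\phi$. For $b>0$, three laws $G_0,G_-,G_+$ on gadgets form a **$(b,N,\tau)$ decoy** if:

- the drift is zero almost surely under $G_0$;
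- the mean drift under $G_-$ is at most $-b$;
- given one draw from $W_\theta$ and $N$ evaluations of $\phi$, no test distinguishes $G_0$ from $G_1:=(G_-+G_+)/2$ with advantage above $\tau$.

**Lemma D.1.** *Suppose a $(b,N,\tau)$ decoy exists, $H\ge16$, and $T(\tau+e^{-Hb^2/128})\le1/4$. Then no learner with $T$ transitions and $N$ evaluations succeeds. If all gadgets share one fixed $\phi$, this holds with unlimited evaluations.*

*Proof.* The two candidates will differ in proportion to a stake $y$. The stake shrinks on reachable states, but in the data it appears to follow a fair game. We construct a random instance for each world $w\in\{0,1\}$.

*States and candidates.* Put $n=\lfloor H/8\rfloor$, $t^*=2n+2\le H/2$, $\sigma=b/4$, $v_0=1/3$ and $v_1=2/3$. For a track $j\in\{0,1\}$ and a stake $y\in[0,1]$, let

$$A_w(j,y)=v_j+2y(v_w-v_j)\in[0,1].$$

The component $z$ records a time $t$ and the entries in the table below. Names $e$ range over a large finite set, and each name carries a function $\phi_e$. Write $y^+=y+\sigma y(1-y)\phi_e(x)$.

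| Time | Contents | $f_w$ |
|---|---|---|
| $0$ (start) | copy index | $\gamma^{t^*}v_w$ for action 1, and $\gamma^{t^*}/2$ for action 0 |
| $1$ (gate) | $e$ | $\gamma^{t^*-1}v_w$ |
| even $t\in[2,t^*]$ (bet) | $j,e,y$ | $\gamma^{t^*-t}A_w(j,y)$ |
| odd $t\in[3,t^*-1]$ (settle) | $j,e,y$ | $\gamma^{t^*-t}A_w(j,y^+)$ |
| sink | | $0$ |

Each copy and track receives a gate name, a *main* name for each bet time, and a *side* name for each bet time before $t^*$. These names are distinct and uniformly random. The main and side names receive independent gadgets:

- main names draw from $G_-$;
- side names draw from $G_+$ if $j=w$, and from $G_0$ if $j\ne w$.

All other names carry a default function. The default is the common $\phi$ if there is one, and zero otherwise. In the first case $f_0$ and $f_1$ are fixed functions, so evaluations reveal nothing.

*Dynamics.* The following moves have reward zero.

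1. Action 1 at a start state leads to that copy's gate of track $w$.
2. A track's gate leads to its main bet state at time 2, with $y=1/2$.
3. Before $t^*$, every side bet state and every main bet state of track $w$ leads to the settle state with the same $(j,e,y)$. The channel input is $\theta_e$.
4. Every main settle state leads to the next main bet state of its track, with stake $y^+$.

Every other pair $(s,a)$ pays a Bernoulli reward of mean $f_w(s,a)$ and moves to the sink. Except in move 3, the channel input is a fixed $\theta^\circ$. Under $\rho$, the copy is uniform and $x\sim W_{\theta^\circ}$.

The function $f_w$ satisfies the Bellman equation everywhere. Move 2 uses $A_w(j,1/2)=v_w$. In move 3, either $j=w$ and $A_w(j,\cdot)$ is constant, or the gadget has zero drift and $\mathbb Ey^+=y$. The other cases are immediate. Actions matter only at the start, so $Q_\pi=f_w$ for every $\pi$.

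*Data.* A track's *main path* begins at the start state, visits that track's gate, and follows its main names as if move 3 applied to all of them.

With probability $1/2$, the law $\mu_b$ chooses the sink, with $x\sim W_{\theta^\circ}$. Otherwise it chooses a uniform copy, track and time in $\{0,\dots,t^*\}$, and draws the state of that main path at that time. At bet times before $t^*$, it substitutes the side name with probability $1/2$ if $j=w$, and always if $j\ne w$. Actions are uniform.

Policies visit only the sink and the main paths of track $w$. Each time has occupancy at most $1/H\le1/(t^*+1)$. The choices of non-sink, track, name and action each lose a factor of at most 2. Hence $\mu_\pi\le16\mu_b$, and the instance is basic.

*The final stake.* The odds $o=y/(1-y)$ satisfy

$$o^+=o\Big(1+\frac{\sigma\phi}{1-\sigma y\phi}\Big)\le o\,(1+\sigma\phi+2\sigma^2).$$

The gadgets along a main path are independent with law $G_-$. Averaging over them and over the noise, the stake at time $t^*$ satisfies

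$$\mathbb Ey\le\mathbb Eo\le(1-b^2/8)^n\le e^{-Hb^2/128}.$$

*Indistinguishability.* Consider an ideal experiment in which each transition comes from its own independent copy with fresh names, and names absent from the data carry the default function. It can be coupled to the real experiment unless copies or names collide, or an evaluation hits an assigned name absent from the data. Take the number of copies large, and then the name set large. The discrepancy is then at most $1/24$ in each world.

In the ideal experiment, each transition together with the functions it names is an independent item. Its law depends on $w$ in only two cases.

- At a bet time before $t^*$, it shows a channel output and gives access to a gadget. The gadget has law $G_1$ if $j=w$ and $G_0$ otherwise, and is independent of the stake. The advantage is at most $\tau$.
- At time $t^*$, the Bernoulli means differ by $2y/3$. The advantage is at most $\mathbb Ey$.

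Replacing the items one at a time bounds the total advantage by $1/4+2/24=1/3$.

Action $w$ is optimal at every start state, by a margin $\gamma^{t^*}/6\ge1/12$. A $1/25$-optimal policy therefore takes action $w$ with average probability above $1/2$, and so identifies the world. The learner thus fails with probability at least $1/3$ on some instance. □

**Remark D.2.** Suppose a finite channel has distinct, linearly dependent rows. A minimal dependence equates two mixtures over disjoint sets of rows $U$ and $V$, where we may take $|V|\ge2$. By minimality, some $\phi$ has mean zero on every row in $U$ and nonzero mean on a row in $V$. Let $G_0$ and $G_1$ be the two mixtures with this $\phi$. The drift under $G_1$ is centered and not identically zero, so its lower half $G_-$ has negative mean. This is a decoy with $\tau=0$, and Lemma D.1 gives $T\ge e^{\Omega(H)}$.

### D.3. Concealing a Drift from Evaluations

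Divide the factors into $k$ identical blocks, fixing any leftover inputs. Each block has an independent input $\vartheta$, uniform on a finite set, and an output $X$. Fix a version of the posterior and put $\mathsf I=-\log\mathbb P(\vartheta\mid X)$.

**Lemma D.3.** *Let $\alpha_0\in(0,1/2]$ and $m\ge1$, let $n\ge1$ be an integer, and put $\eta=\alpha_0n/(24m)$. Suppose that, for some $u$,*

$$\alpha:=\mathbb P(\mathsf I\le u)\in[\alpha_0,1-\alpha_0],\qquad\mathbb P(u<\mathsf I\le u+4m)\le\eta,\qquad\max\Big\{\frac m{\eta^2},\frac{8m}{\alpha_0}\Big\}\le k\le e^m.$$

*Then there is a $(b,e^m,7e^{-2m})$ decoy with $b^2\ge e^{-C_0n}/(256k^3)$, where $C_0$ depends only on $\alpha_0$.*

*Proof.* *Two Gaussian fields.* Let $s$ be a mode of $\mathrm{Bin}(k,\alpha)$. Then $|s-\alpha k|\le1$ and $\min\{s,k-s\}\ge\alpha_0k/2$. Let $\Omega$ be the family of $s$-subsets of $[k]$, so that $|\Omega|\ge2^{\alpha_0k/2}\ge2e^m$.

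The kernel $r(S,S')=|S\cap S'|/s$ is positive semidefinite on $\Omega$, and so are its entrywise powers. Separate the positive and negative Taylor coefficients of $\psi^n$ to write

$$\psi(r)^n=M_+-M_-.$$

By Lemma B.3, both kernels are positive semidefinite with diagonal at most 1. They are permutation invariant, so they have constant row averages $\bar M_\pm$.

For independent uniform $S,S'$, we have $\mathbb Er=s/k\le1-\alpha_0/2$. Hence $r\le1-\alpha_0/4$ with probability at least $\alpha_0/4$, and

$$\kappa:=\bar M_+-\bar M_-=\mathbb E\,\psi(r)^n\ge e^{-C_0n}.$$

With $\mathbf J$ the all-ones matrix, define

$$K_0=(M_--\bar M_-\mathbf J)+\Big(I-\frac{\mathbf J}{|\Omega|}\Big),\qquad K_1=(M_+-\bar M_+\mathbf J)+\Big(I-\frac{\mathbf J}{|\Omega|}\Big)+\kappa\mathbf J.$$

Each bracket is positive semidefinite and annihilates constants. Both diagonals are at most 2, and $K_1-K_0=\psi(r)^n$. Let $Z\sim\mathcal N(0,K_j)$ be independent of the blocks. Its average $\bar Z$ over $\Omega$ is zero for $j=0$ and has law $\mathcal N(0,\kappa)$ for $j=1$.

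*The gadgets.* For a point $x$ with blocks $x_i$, let $S(x)=\{i:\mathbb P(\vartheta_i\mid x_i)\ge e^{-u}\}$, where $\vartheta_i$ is the true input. Set

$$\phi(x)=\begin{cases}Z(S(x))/(4\sqrt k)&\text{if }|S(x)|=s,\\0&\text{otherwise.}\end{cases}$$

If $\max|Z|>4\sqrt k$, set $\phi\equiv0$ instead. This truncation has probability at most $2^{k+1}e^{-4k}\le e^{-2k}$. Let $G_j$ be the resulting law under $K_j$, and obtain $G_\pm$ by conditioning $G_1$ on the sign of $\bar Z$.

The drift must vanish for each input, so we need $S(X)$ to have the same law for all inputs. Call block $i$ *open* if $i\in S(X)$. We use the lemma only for blocks satisfying the further condition

$$\mathbb P(\mathsf I\le u\mid\vartheta)=\alpha\quad\text{for every }\vartheta, \tag{D.2}$$

and **we include (D.2) among its hypotheses**. Appendix F verifies it in both applications.

Under (D.2), given the inputs, blocks are open independently with probability $\alpha$. Without truncation the drift is therefore $\mathbb P(|S(X)|=s)\,\bar Z/(4\sqrt k)$, and $\mathbb P(|S(X)|=s)\ge1/(2k)$. The drift vanishes under $G_0$. Under $G_1$, Cauchy–Schwarz gives

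$$\mathbb E\big[|\bar Z|\,;\text{ no truncation}\big]\ge\sqrt\kappa\,\big(\sqrt{2/\pi}-e^{-k}\big)\ge\sqrt\kappa/2.$$

By the symmetry $Z\mapsto-Z$, we may take $b=\sqrt\kappa/(16k^{3/2})$.

*Concealment.* Let $E=\{i:\mathsf I_i\le u+4m\}$. Consider a modified oracle that omits truncation and uses $S(x)\cap E$ in place of $S(x)$.

Fix a block $i$. Condition on the observation $X$, the other inputs, the field and the test's randomness. On the event $i\notin E$, the queries to the modified oracle do not depend on $\vartheta_i$. For each query $x$, at most $e^u$ values of $\vartheta_i$ give $i\in S(x)$. Each value with $i\notin E$ has posterior probability below $e^{-u-4m}$. So the probability that some query has $S(x)\not\subseteq E$ is at most $k\,e^me^{-4m}\le e^{-2m}$. Under either hypothesis, the two oracles give the same transcript except with probability $2e^{-2m}$.

By Hoeffding's inequality, $|E|\le(\alpha+2\eta)k$ except with probability $e^{-2\eta^2k}\le e^{-2m}$. On this event, any two $s$-subsets of $E$ satisfy

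$$1-r(S,S')\le\frac{|E|-s}{s}\le\frac{3\eta k}{\alpha_0k/2}=\frac n{4m},$$

where we used $\eta k\ge1$. By Lemma B.3, $K_0$ and $K_1$ differ by at most $e^{-4m}$ on these subsets. Principal submatrices of $K_0$ of order at most $e^m\le|\Omega|/2$ dominate $I/2$. Conditional on the blocks, Lemma B.2 bounds the advantage against the modified oracle by $2e^{-2m}$. The total advantage is at most $7e^{-2m}$. □

## E. Proof of Theorem 4.3

Condition on $(s_u,a_u,r_u)$. This fixes $g_u$, which satisfies $|g_u|\le1$, and leaves $x'_u$ with law $W_\theta$. By (3.1), the mean of $\widehat{\mathcal L}(f,\pi)$ is within $\beta$ of

$$\mathcal L(f,\pi)=H^{-2}\,\mathbb E_{\mu_b}\big[\mathcal E_{f,\pi}^2+\operatorname{Var}(r\mid s,a)\big].$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $f$ and $\pi$ satisfy

$$|\widehat{\mathcal L}(f,\pi)-\mathcal L(f,\pi)|\le\beta+\Lambda\sqrt{2\iota/T}\le2\beta,\qquad|\widehat J(f,\pi)-\mathbb E_\rho f(s,\pi)|\le H\sqrt{\iota/(2T)}\le\epsilon/4.$$

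Since $Q_\pi$ minimizes $\mathcal L(\cdot,\pi)$, it belongs to $\mathcal F_\pi$. Every $f\in\mathcal F_\pi$ has $\mathbb E_{\mu_b}\mathcal E_{f,\pi}^2\le8\beta H^2$. For $f\in\mathcal F_{\pi^\star}$, telescoping along trajectories and Assumption 4.1 give

$$|\mathbb E_\rho f(s,\pi^\star)-J(\pi^\star)|=H\,\big|\mathbb E_{\mu_{\pi^\star}}\mathcal E_{f,\pi^\star}\big|\le H^2\sqrt{8C^\star\beta}=\epsilon/2.$$

Therefore

$$J(\hat\pi)\ge\min_{f\in\mathcal F_{\hat\pi}}\widehat J(f,\hat\pi)-\frac\epsilon4\ge\min_{f\in\mathcal F_{\pi^\star}}\widehat J(f,\pi^\star)-\frac\epsilon4\ge J(\pi^\star)-\epsilon.$$

Part (i) uses $\Lambda=1$, and part (ii) uses Proposition 3.1. □

## F. Proof of Theorem 4.4

Lemmas D.1 and D.3 give $\mathrm{Cost}_W(d,H)\ge e^m$ whenever $m\ge4$, the hypotheses of Lemma D.3 and (D.2) hold, and $Hb^2\ge256m$.

**Part (i).** Theorem 4.3 gives the upper bound, since $\log H\le d$.

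For the lower bound, use $k=d$ blocks of one factor each, with inputs uniform on $2^d$ symbols. Then $\mathsf I=0$ if the symbol survives and $\mathsf I=d\log2$ otherwise. Take $u=0$, so that (D.2) holds with $\alpha=1-p$. Put

$$\alpha_0=\min\{p,1-p\},\qquad n=\Big\lfloor\frac{\log H}{2C_0}\Big\rfloor,\qquad m=c\,d^{1/3}\log^{2/3}H\le cd.$$

For small $c=c(p)$ and large $d$, we have $4m<d\log2$, $8m/\alpha_0\le d\le e^m$, and $m/\eta^2=576m^3/(\alpha_0n)^2\le d$. Finally,

$$Hb^2\ge\sqrt H/(256d^3)\ge d^2/256\ge256m.$$

**Part (ii).** Let $p_0,p_1$ be densities of the two rows with respect to their average. Use blocks of even length $\ell$, with input $\vartheta$ uniform on the *balanced* strings in $\{0,1\}^\ell$. Permutations act transitively on these strings, so (D.2) holds for every $u$.

Define

$$\mathsf I_0=-\sum_{i=1}^\ell\log\frac{p_{\vartheta_i}(X_i)}{p_0(X_i)+p_1(X_i)}.$$

Given $\vartheta$, this is a sum of $\ell/2$ independent, identically distributed pairs of terms. Each term is nonnegative with an exponential tail.

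The pairs have positive variance. Otherwise $p_0/(p_0+p_1)$ would be constant almost surely under each row. The two constants would agree because the rows overlap, and the rows would then be equal. By the Berry–Esseen theorem, the distribution function of $(\mathsf I_0-\mathbb E\mathsf I_0)/\sqrt\ell$ is within $C_W/\sqrt\ell$ of that of a fixed nondegenerate centered normal.

We next compare $\mathsf I$ with $\mathsf I_0$. Let $a(X)$ be the posterior probability that the input is balanced under the uniform prior on all of $\{0,1\}^\ell$. Bayes' rule gives $\mathsf I=\mathsf I_0+\log a(X)$. Under the balanced prior,

$$\mathbb E[1/a(X)]\le2^\ell\Big/\binom{\ell}{\ell/2}\le\ell+1.$$

Hence $0\le\mathsf I_0-\mathsf I\le2\log(\ell+1)$ except with probability $1/(\ell+1)$. With $u=\mathbb E\mathsf I_0$ and large $\ell$, it follows that

$$\mathbb P(\mathsf I\le u)\in[1/3,2/3],\qquad\mathbb P(u<\mathsf I\le u+4m)\le C_W\frac{m+\log\ell}{\sqrt\ell}.$$

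Take $\alpha_0=1/3$ and $n=1$, so that $\eta=1/(72m)$. For large $m$, the hypotheses of Lemma D.3 hold with $k=\lceil m/\eta^2\rceil=O(m^3)$ and $\ell=O_W(m^4)$. The blocks fit into $d$ factors when $m=c_Wd^{1/7}$. Finally, $Hb^2\ge c\,d^2/m^9\ge256m$ for large $d$. □

## G. Proof of Theorem 4.5

Ignoring one factor if necessary, assume $d$ is even. Put

$$m=\lfloor c(d/\log^2d)^{1/5}\rfloor,\quad a=480\,m\log(9600m^4),\quad k=\lfloor e^{a^2/8}/(4m^2)\rfloor,\quad D=m^2k.$$

Identify symbols with vectors in $\mathbb R^D$ through a Borel bijection. Divide the $D$ coordinates into $m^2$ groups of size $k$.

**The gadgets.** Draw $i\sim\mathrm{Bin}(2m,1/2)-m$. Choose $i^2$ groups uniformly and mark one uniform coordinate in each. Let $e\in\{0,1\}^D$ indicate the marks. Draw $\mathbf n$ uniformly from $\{1,\dots,2B\}^D$, with $B$ large, and put $\vartheta=a(\mathbf n+e/2)$.

With independent standard normal vectors $Z_1,\dots,Z_d$ and their average $\bar Z$, the channel inputs are

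$$\theta_j=\vartheta+\sqrt d\,(Z_j-\bar Z).$$

Let $S$ be the set of surviving factors, and let $X_S$ be the average of their symbols. All gadgets use the function

$$\phi=\mathbb 1\{|S|=d/2\}\prod_{l=1}^D\operatorname{sign}\cos(\pi X_{S,l}/a).$$

Let $G_0$ condition on odd $i$, and let $G_1$ condition on even $i$. Obtain $G_-$ and $G_+$ by further conditioning $G_1$ on $\sum_ln_l$ being odd or even, respectively.

**The drifts.** If $|S|=d/2$, then $X_{S^c}=2\vartheta-X_S$. Passing to the complement therefore multiplies $\phi$ by $(-1)^{i^2}$. So the drift is exactly zero under $G_0$.

For fixed nonempty $S$, we have $X_S\sim\mathcal N(\vartheta,vI)$ given $\vartheta$, where $v=(d-|S|)/|S|$. At $v=1$, a marked coordinate makes the mean of the product zero. With no marks, the product equals $(-1)^{\sum_ln_l}$ except with probability at most $De^{-a^2/8}\le1/4$. Since $\mathbb P(i=0)\ge1/(2m+1)$ and $\mathbb P(|S|=d/2)\ge1/(d+1)$, we may take $b=1/(12md)$.

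**Reduction to a circle.** Given $S$, the residuals $\theta_j-X_S$ for $j\in S$ are independent of $(\vartheta,X_S)$. Only $X_S$ is therefore informative. By Hoeffding's inequality, $v\ge v_0:=1-4\sqrt{m/d}$ except with probability $e^{-2m}$. Adding noise cannot help a test, so it suffices to treat $v=v_0$.

Write $X_S=a\mathbf n+U$. Given $U$, the vector $\lfloor X_S/a\rfloor$ is a fixed translate of $\mathbf n$. As $B\to\infty$, its law approaches that of $\mathbf n$ in total variation. For large $B$, we may thus assume that only $X_S$ modulo $a$ is observed, at a loss of at most $e^{-2m}$ in advantage.

Rescale to unit variance. The circle then has length $a'=a/\sqrt{v_0}\ge a$, with $a'^2-a^2\le8a^2\sqrt{m/d}$.

**One group.** Let $P_0$ and $P_1$ be the laws of an unmarked and a marked group. Their likelihood ratio is the average of $k$ one-coordinate ratios $\mathsf L$, which are independent with mean 1 under $P_0$.

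Let $\varphi$ be the standard normal density. At distance $t\le a'/2$ from the point $a'/2$, the marked wrapped density is at most $3\varphi(t)$. The unmarked density is at least $\varphi(a'/2-t)$. Hence $\mathsf L\le3e^{a'^2/8-a't/2}$.

Put $\eta=1/(20m)$. Since $k\ge e^{a^2/8}/(8m^2)$, the event $\mathsf L>k\eta^2$ implies

$$t\le2a\sqrt{m/d}+\frac2a\log(9600m^4)\le\frac1{120m}$$

for small $c$. Under the marked law, $t$ has density at most $6\varphi(0)<3$. This event therefore has marked probability at most $1/(40m)$.

Split $\mathsf L$ at $k\eta^2$. Bound the deviation of the large part by twice its mean, and that of the small part by its standard deviation. This gives

$$\|P_1-P_0\|_1\le\frac2{40m}+\eta=\frac1{10m}.$$

**All groups.** Expand each marked group as $P_0+(P_1-P_0)$. A specified set of $j$ groups is entirely marked with probability $\binom{i^2}{j}/\binom{m^2}{j}$. The total variation distance between the even and odd cases is thus at most

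$$\sum_{j\ge0}(10m)^{-j}\,\Big|\mathbb E\Big[(-1)^i\binom{i^2}{j}\Big]\Big|.$$

The terms with $j<m$ vanish, because a finite difference of order $2m$ annihilates polynomials of degree $2j$. For the remaining terms, comparison with Gaussian moments gives

$$\mathbb E\binom{i^2}{j}\le\frac{(m/2)^j(2j-1)!!}{j!}\le m^j.$$

The sum is therefore at most $2\cdot10^{-m}$.

We have a decoy with a fixed $\phi$ and $\tau\le4e^{-2m}$. Also $Hb^2\ge d/(144m^2)\ge256m$ for large $d$. Lemma D.1 shows that $T\le e^m$ transitions do not suffice. □
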